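# Shortest Disjoint Non-zero A-paths with Independent Ends via Weighted Pseudomodular Matroid Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamaguchi (2015) reduced the problem of finding shortest disjoint non-zero $A$-paths in a group-labeled graph to weighted matroid matching. This gives a polynomial-time algorithm when the group has a suitable two-dimensional projective representation, because the matroid is then linear. In this paper, we remove the need for linearity. We solve weighted matroid matching in deterministic polynomial time in every pseudomodular matroid that is given by oracles for rank, intersection, and pseudointersection. An extension of this kind was left open by Iwata and Kobayashi. We deduce a polynomial-time algorithm for shortest disjoint non-zero $A$-paths over any group given by an oracle, even when the ends of the paths must be independent in such a matroid.

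## 1 Introduction

### 1.1 Packing Non-zero A-paths

For a group $\Gamma$, a *$\Gamma$-labeled graph* consists of a loopless directed graph $G=(V,E)$ and a map $\psi\colon E\to\Gamma$. Paths may use edges in either direction. The *label* $\psi(P)$ of a path $P$ is the product of its edge labels, taken from right to left, where an edge used backwards contributes the inverse of its label. Given terminals $A\subseteq V$, an *$A$-path* joins two distinct terminals and contains no other terminal. It is *non-zero* if $\psi(P)\ne1$.

We study the following problem.

**Problem 1** (Shortest Disjoint Non-zero $A$-paths with Independent Ends).

**Input** A $\Gamma$-labeled graph $G=(V,E)$, terminals $A\subseteq V$, lengths $\ell\in\mathbb Q_{\ge0}^E$, a positive integer $k$, and elements $q_a$ $(a\in A)$ of a matroid $N$.

**Find** A family of $k$ vertex-disjoint non-zero $A$-paths of minimum total length, subject to the condition that the elements $q_a$ at their ends have rank $2k$ in $N$.

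When $N$ is the free matroid on $A$, the condition on the ends is vacuous. In this case, Chudnovsky, Cunningham, and Geelen [2] solved the unweighted problem. Yamaguchi [19] reduced the weighted problem to weighted linear matroid parity, provided that $\Gamma$ has a homomorphism to $\mathrm{PGL}(2,\mathbb F)$ under which only the identity fixes a prescribed projective point. He asked whether it is tractable in general. Y. Iwata and Yamaguchi [8] later solved the case $k=1$ for all groups.

### 1.2 Matroid Matching

Our matroids have finite rank but may have infinitely many elements. We write $r$ for rank and $\operatorname{cl}$ for closure, and put $r(X\mid Y):=r(X\cup Y)-r(Y)$. A *point* is a non-loop element, and a *line* is an independent pair of points. The rank and closure of a set of lines are those of its union. A set $F$ of lines is a *matching* if $r(F)=2|F|$.

**Problem 2** (Weighted Matroid Matching).

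**Input** A finite nonempty set $L$ of lines in a matroid $M$, and weights $w\in\mathbb Q^L$.

**Find** A matching $F\subseteq L$ of minimum weight subject to $2|F|=r(L)$.

In both problems, an algorithm must also recognize infeasible inputs. Lovász [11] showed that the unweighted version of Problem 2 needs exponentially many oracle calls in general, but is tractable for linearly represented matroids. S. Iwata and Kobayashi [7] gave a polynomial-time algorithm for the weighted linear case, and Pap [14] independently announced one.

Following Björner and Lovász [1], we call $M$ *pseudomodular* if, for all sets $X$ and $Y$, there is a least flat $B\subseteq\operatorname{cl}(Y)$ with $r(X\mid B)=r(X\mid Y)$. This flat is the *pseudointersection* $\operatorname{ps}(X,Y)$. Vector spaces and full algebraic matroids are pseudomodular. We say that $M$ is *given by oracles* if, for finite $X$ and $Y$, each of the following is available in one step:

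1. the rank $r(X)$;
2. a basis of $\operatorname{cl}(X)\cap\operatorname{cl}(Y)$;
3. a basis of $\operatorname{ps}(X,Y)$.

Lovász's min-max formula was extended to full algebraic matroids by Dress and Lovász [3], and to pseudomodular matroids by Hochstättler and Kern [6]. The extension of this theory to the weighted problem was left open in [7, Section 1].

### 1.3 Results

Our first result is an algorithm for this class.

**Theorem 1.** *If $M$ is pseudomodular and given by oracles, then Problem 2 can be solved in deterministic polynomial time. The number of oracle calls is polynomial in $|L|$ alone.*

The second result applies it to paths. We count a multiplication, an inversion, or an equality test in $\Gamma$ as one step.

**Theorem 2.** *Let $\Gamma$ be any group. If $N$ is pseudomodular and given by oracles, then Problem 1 can be solved in deterministic polynomial time.*

Some restriction on $N$ is necessary. If $A=V$ and no edge has label $1$, then Problem 1 contains matroid matching in $N$.

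The core of the proof is a test for whether a family of matchings contains, for every point, a best matching that does not span that point. A parametric search turns this test into an optimization algorithm. We do not try to minimize the degree of the running time.

Several ideas come from earlier work. Keeping a family of matchings and intersecting their spans is due to Lovász [11]. Our reweighting, and the processing of weights in decreasing order, follow the shrinking procedure for critical graphs described by Gabow and Sankowski [5]. Reductions from optimization to optimality testing were studied by Schulz [17]. The proof of Theorem 2 builds on the use of frame matroids by Tanigawa and Yamaguchi [18] and on the zero-weight padding in [19].

## 2 Proofs

### 2.1 Tools

We duplicate points freely and treat the copies as distinct parallel elements. A set $X$ is *independent over* $D$ if $r(X\mid D)=|X|$. We use the greedy algorithm, Rado's theorem, and weighted matroid intersection as in [16]. We also use the following elementary fact: if $D\subseteq D'$ and $r(X\mid D)=r(X\mid D')$, then $M/D$ and $M/D'$ agree on $X$.

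Pseudomodularity and the three oracles pass to restrictions to flats, to finite direct sums, and to contractions $M/D$. In the last case, the pseudointersection is spanned by $D\cup\operatorname{ps}(X,Y\cup D)$.

**Claim 3** (Hochstättler–Kern [6])**.** *For a finite set $L$ of lines in a pseudomodular matroid, the maximum size of a matching equals the minimum of*
$$r(K)+\sum_i\left\lfloor r(L_i\mid K)/2\right\rfloor$$
*over all flats $K$ and all partitions $\{L_i\}$ of $L$.*

Let $P_1,\dots,P_g$ be disjoint nonempty finite sets of points. A *packing* is an independent subset of their union that meets each $P_j$ in an even number of points. Let $2\nu$ be the maximum size of a packing. A *cover* is a partition of $\{P_1,\dots,P_g\}$ into *clusters* whose unions $U_i$ satisfy $\sum_i\lfloor r(U_i)/2\rfloor=\nu$. Note that this sum is at least $\nu$ for every partition.

**Claim 4.** *Suppose that the matroid is pseudomodular and that no point is spanned by all maximum packings. Then a cover exists, and in every cover all the ranks $r(U_i)$ are odd.*

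*Proof.* Apply Claim 3 to the independent pairs inside the sets $P_j$, and let $K$ and $\{L_i\}$ attain the minimum. Take a maximum matching $F$ and a maximal subset $F'\subseteq F$ whose points are independent over $K$. Then $|F'|\le\nu-r(K)$, and each line of $F\setminus F'$ has rank at most $1$ over $K\cup F'$. Hence
$$r(F\mid K)\le\nu+|F'|\le2\nu-r(K),$$
so $F$ spans $K$. Since $F$ was arbitrary, $r(K)=0$.

Add each singleton and each dependent pair inside a $P_j$ as a further part. These parts have rank $1$, so the sum of $\lfloor r/2\rfloor$ over all parts is $\nu$. Whenever this sum is $\nu$, every maximum matching has exactly $\lfloor r/2\rfloor$ lines in a part of rank $r$. It would span that part if $r$ were even, so all ranks are odd.

Uniting two parts of odd rank that share an element does not increase the sum. Repeating this puts each $P_j$ inside one part and gives a cover. The parity argument applies to every cover. ∎

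A *step* from an integer vector $x$ towards $y$ is a signed unit vector $\xi$ with $\|x+\xi-y\|_1<\|x-y\|_1$.

**Claim 5** (From Kobayashi–Murota–Tanaka [9])**.** *Partition a finite weighted set of points of a matroid into classes, each declared either even or counted. Let $f(x)$ be the maximum weight of a base within this set that meets each even class evenly and has $x_j$ points in each counted class $j$. Put $f(x)=-\infty$ if there is none. If $f(x)$ and $f(y)$ are finite and $\xi$ is a step from $x$ towards $y$, then some step $\eta$ from $x+\xi$ towards $y$ satisfies*
$$f(x)+f(y)\le f(x+\xi+\eta)+f(y-\xi-\eta).$$

*Proof.* This exchange property defines M-concave functions on constant-parity jump systems. By [9], it is preserved under aggregation, that is, under replacing groups of coordinates by their sums and maximizing. It is clearly preserved under direct sums and under fixing coordinates.

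The weight function on incidence vectors of bases has the property, by symmetric base exchange. So does the zero function on $\{0,-2,\dots,-2n\}$, where $n$ is the rank. Attach one coordinate of the latter kind to each even class, aggregate every class, and fix the sums of the even classes to zero. ∎

### 2.2 Construction of Auxiliary Instances

Let $M$ be pseudomodular of odd rank $n\ge3$. Let $\pi$ be an integer-valued function on its points such that, for every $\beta$, the points with $\pi<\beta$ together with the loops form a flat $K_\beta$. Then $\pi$ takes at most $n$ values. Define the pseudomodular matroid
$$M_\pi:=\bigoplus_\beta\,(M|K_{\beta+1})/K_\beta ,$$
where $\beta$ ranges over these values. Its points are those of $M$. Its bases are the bases of $M$ of minimum $\pi$-weight, and we denote that weight by $\pi^*$. We write $r_\pi$ and $\operatorname{cl}_\pi$ for its rank and closure, and put $X[\beta]:=\{x\in X\mid\pi(x)=\beta\}$.

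An *instance* $I$ consists of finitely many disjoint nonempty finite sets of points, called *bags*, and a weight $u(p)$ for each point in a bag. A *solution* is a base $T$ of $M$ made of an even subset of each bag and some *ports*. Ports are fresh copies of arbitrary points of $M$. The *$\tau$-value* of $T$ is
$$u(\text{bag points of }T)+\tau\cdot(\text{number of ports})-\pi(T).$$
Its maximum $\Phi_I(\tau)$ is the maximum of finitely many affine functions of $\tau$. A solution attaining it is *$\tau$-optimal*.

Since $n$ is odd, every solution has a port. A solution is *simple* if it has exactly one, and its *value* is its $0$-value. We call $I$ *$\sigma$-critical* if no simple solution has value above $\sigma$ and every point is the port of a simple solution of value $\sigma$. In that case, for all sufficiently negative $\tau$, the $\tau$-optimal solutions are the simple solutions of value $\sigma$.

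Let $h:=\max u$. A bag point is *top* if its weight is $h$, and *low* otherwise. A bag containing a top point is a *top bag*, and its top points form its *top set*.

A top bag with top set $P$ is *closed* if, for every $\beta$, it contains a basis $Z_\beta$ of $\operatorname{ps}(P[\beta],K_\beta)$ with weights
$$u(z)=h-\beta+\pi(z)\qquad(z\in Z_\beta).$$
These points are low, and
$$r(P[\beta]\mid Z_\beta)=r(P[\beta]\mid K_\beta)=r_\pi(P[\beta]).\tag{1}$$
If $P[\beta]$ is independent in $M_\pi$, then $Z_\beta=\emptyset$.

**Claim 6.** *Let $P$ be the top set of a closed bag, and let $Y$ be a basis of $P$ in $M_\pi$. In any base $T$, the points of $P\setminus Y$ can be replaced by other points of the bag, outside $P\setminus Y$, without changing the total of $u-\pi$.*

*Proof.* By (1), each $p\in T\cap P[\beta]$ lies in $\operatorname{cl}(Y[\beta]\cup Z_\beta)$. Hence some point of $Y[\beta]\cup Z_\beta$ lies outside $\operatorname{cl}(T-p)$ and can replace $p$. All these points have $u-\pi=h-\beta$. ∎

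**Claim 7.** *Let $I$ be $\sigma$-critical. For every $\tau$, every point is a port of some $\tau$-optimal solution. Moreover, no point is spanned in $M_\pi$ by all maximum packings of the top sets in $M_\pi$.*

*Proof.* Take a $\tau$-optimal solution with port set $X$, and a point $p\notin X$. Apply Claim 5 with the bags as even classes and the elements of $X+p$ as counted singletons. Give weight $u-\pi$ to bag points and $-\pi$ to ports. The step that adds $p$ to $X$ gives some $q\in X$ with
$$f(X)+f(\{p\})\le f(X+p-q)+f(\{q\}).$$
Since $f(\{q\})=f(\{p\})=\sigma$, the first assertion follows.

The $h$-value of a solution is at most $nh-\pi^*$. Equality holds exactly for the bases of $M_\pi$ that consist of a packing of the top sets and ports. For $\tau$ slightly below $h$, the $\tau$-optimal solutions are those among them whose packing is maximum. The second assertion now follows from the first. ∎

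Call an instance *prepared* if its top bags are closed and their top sets $P^1,P^2,\dots$ satisfy the following conditions:

- each rank $r_\pi(P^j)=2s_j+1$ is odd;
- for each $i$, some independent set of $M_\pi$ has $2s_i+1$ points in $P^i$ and $2s_j$ points in every other $P^j$.

Fix a top bag $i$. An *odd solution* is defined like a solution, except that it meets bag $i$ in an odd number of points. The *type* of a solution or odd solution is the pair $(a,b)$ of its numbers of top and low points in bag $i$.

**Claim 8.** *Let $I$ be prepared, let $\tau<h$, and put $\Phi:=\Phi_I(\tau)$.*

*(a) Every odd solution $T$ has $\tau$-value at most $\Phi+h-\tau$. If equality holds, then $T$ has type $(2s_i+1,0)$, and $y\notin\operatorname{cl}_\pi(T-y)$ for all $y\in Y:=T\cap P^i$. In that case, replacing $Y$ by any basis of $P^i$ in $M_\pi$ gives an odd solution of the same $\tau$-value.*

*(b) Suppose that some $\tau$-optimal solution has a copy of a point of $P^i$ as a port. Then every $\tau$-optimal solution has type $(2s_i,0)$, $(2s_i+2,0)$, or $(2s_i+1,1)$.*

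*Proof.* (a) Turning any point of $T$ in bag $i$ into a port gives a solution. This proves the bound, and shows that equality forces $b=0$.

Assume equality. Then $K_{\pi(y)}\subseteq\operatorname{cl}(T-y)$ for every $y\in Y$, since otherwise $y$ could be replaced by a port with smaller $\pi$. Hence $y\notin\operatorname{cl}_\pi(T-y)$, and $a\le2s_i+1$.

Suppose that $a<2s_i+1$. By Claim 6, we may assume that $T$ has at most $2s_j+1$ top points in each other top bag $j$. Extend the independent set for $i$ in the definition of a prepared instance to a base $B$ of $M_\pi$, using ports. On the disjoint union of $T$ and $B$, with weights $-\pi$, form the following counted classes:

- one class of all their points in $P^i$;
- for each $j\ne i$, one class of the $2s_j$ points of $B\cap P^j$ and $\min\{2s_j,|T\cap P^j|\}$ points of $T\cap P^j$;
- a singleton class for each remaining element.

Apply Claim 5 to the step from $T$ towards $B$ that raises the first count. The second step must lower a count, so it removes a singleton $c\in T$. Since $B$ minimizes $\pi$, we obtain a base $T'$ with the new counts and $\pi(T')\le\pi(T)$.

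If $c$ is a port, then $T'$ is a solution of $\tau$-value at least $\Phi+2(h-\tau)$, which is impossible. So $c$ lies in a bag $j\ne i$. If $c$ is top, then $T$ has $2s_j+1$ top points in that bag, and hence also a low point there. We can therefore choose a point $c'$ of $T'$ in bag $j$ such that $c$ or $c'$ is low. Turning $c'$ into a port gives a solution of $\tau$-value at least
$$\Phi+2h-u(c)-u(c')>\Phi .$$
This contradiction proves $a=2s_i+1$.

Finally, for every $\beta$,
$$K_\beta\subseteq\bigcap_{y\in Y,\ \pi(y)\ge\beta}\operatorname{cl}(T-y)=\operatorname{cl}\bigl((T\setminus Y)\cup(Y\cap K_\beta)\bigr).$$
If $Y'$ is another basis of $P^i$ in $M_\pi$, then $Y[\beta]$ and $Y'[\beta]$ have the same size and the same span over $K_\beta$. By induction on $\beta$, replacing $Y$ by $Y'$ does not change the flat on the right. Thus $(T\setminus Y)\cup Y'$ is a base with the same $\tau$-value.

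(b) Moving the given port into bag $i$ yields an odd solution that attains the bound in (a). Compare it with any $\tau$-optimal solution by Claim 5, with weights chosen to give the $\tau$-value. Use three counted classes: the top points of bag $i$, its low points, and the ports of the two bases. Declare all other bags even.

Let $x$ and $y$ be the respective count vectors. They differ in bag $i$, so we can choose $\xi$ in one of the first two classes. If $\eta$ also lay in these classes, then $x+\xi+\eta$ would describe an odd solution and $y-\xi-\eta$ a solution. Both would attain their upper bounds. But the former has a type different from $(2s_i+1,0)$, contrary to (a).

So $\eta$ changes the number of ports. Then $y-\xi-\eta$ describes an odd solution attaining the bound. By (a), the type of $y$ is at distance one from $(2s_i+1,0)$. ∎

The next claim is the main use of pseudomodularity.

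**Claim 9.** *Let $I$ be $\sigma$-critical. Choose a cover of its top sets in $M_\pi$ with as many clusters as possible. Form $I^+$ by uniting the bags of each cluster and adding new points $Z_\beta$ that make the united bag closed. Then $I^+$ is prepared and $\sigma$-critical.*

*Proof.* Claims 4 and 7 show that the cover exists and has odd ranks $2s_j+1$. Every maximum packing has $2s_j$ points in cluster $j$. Adding a point of cluster $i$ to a maximum packing that does not span it shows that $I^+$ is prepared.

Fix a cluster, with united top set $P$ of rank $2s+1$. Packings below refer to the original top sets in this cluster. We have two properties in $M_\pi$:

- **(C1)** No point is spanned by all packings of size $2s$.
- **(C2)** The top sets in this cluster have no cover with more than one cluster.

*Step 1: a strengthening of* (C1). We show the following.

> $(*)$ If finite sets $D_\beta\supseteq Z_\beta$ satisfy $\sum_\beta r(P[\beta]\mid D_\beta)\ge2s$, then some packing $S$ of size $2s$ in $M_\pi$ has $S[\beta]$ independent over $D_\beta$ for all $\beta$.

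By (1), each term is at most $r_\pi(P[\beta])$. When equality holds, every packing is independent at that level. So at most one $\beta$ needs attention, and there the rank drops by one. Write $D:=D_\beta$ and $Z:=Z_\beta$. If $S[\beta]$ is dependent over $D$, then
$$r(D\mid Z\cup S[\beta])=r(D\mid Z\cup P[\beta])=r(D\mid Z)-1.$$
Choose $p\in\operatorname{ps}(D,Z\cup P[\beta])\setminus\operatorname{cl}(Z)$. Then $p\in\operatorname{cl}(Z\cup S[\beta])$ for every such $S$. Also $r(P[\beta]\mid Z+p)<r(P[\beta]\mid Z)$, so $p\notin K_\beta$ by (1). Thus $\pi(p)=\beta$ and $p\in\operatorname{cl}_\pi(S)$. By (C1), this cannot hold for all $S$, which proves $(*)$.

*Step 2: converting optimal solutions.* Suppose that $\tau<h$ and $\Phi_{I^+}(\tau)=\Phi_I(\tau)$. By Claim 7, Claim 8(b) applies to $I^+$.

Let $T$ be $\tau$-optimal in $I^+$. Let $X=P\cup Q$ be the bag of our cluster in $I^+$, where $Q$ is its set of low points. We replace $T\cap X$, without losing optimality, by a union of even subsets of the original bags.

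For $x\in X$, put $d(x):=h-u(x)+\pi(x)$. Thus $d=\beta$ on $P[\beta]\cup Z_\beta$. For each value $\beta$ of $d$, define
$$R_\beta:=(T\setminus X)\cup\{x\in X\mid d(x)<\beta\},\qquad D_\beta:=R_\beta\cup\{x\in Q\mid d(x)=\beta\}.$$
Let $M':=\bigoplus_\beta M/R_\beta$, with rank function $r'$, and place each $x\in X$ in the summand $d(x)$. By the greedy algorithm, the bases of $X$ in $M'$ are exactly the optimal replacements for $T\cap X$. Their types are therefore restricted by Claim 8(b). On $P$, the matroid $M'/Q$ is the direct sum of the matroids $(M/D_\beta)|P[\beta]$.

If $|T\cap X|=2s$, then $Q$ consists of loops of $M'$, and $(*)$ gives the required replacement.

Now let $|T\cap X|=2s+2$. Then $r'(Q)\le1$, so $P$ has rank at least $2s+1$ in $M'/Q$. By (1), it follows that $r'(Q)=1$ and that $M'/Q$ agrees with $M_\pi$ on $P$.

Suppose first that a low point $z$ of an original bag is a non-loop of $M'$. Choose a top point $y$ of that bag. By (C1), there is a packing $S$ of size $2s$ with $y\notin\operatorname{cl}_\pi(S)$. Then $S+y+z$ is the required replacement.

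Otherwise, some new point $z\in Z_\beta$ lies outside $\operatorname{cl}(R_\beta)$. We claim that $r(P[\beta]\mid R_\beta)>r_\pi(P[\beta])$. If not, then $P[\beta]$ has the same rank over $R_\beta$, $Z_\beta$, and $D_\beta$. The flat $\operatorname{ps}(P[\beta],D_\beta)$ then lies in both $\operatorname{cl}(R_\beta)$ and $\operatorname{cl}(Z_\beta)$. By the minimality of $\operatorname{cl}(Z_\beta)$, it equals $\operatorname{cl}(Z_\beta)$, contrary to the choice of $z$. Hence $r'(P)=2s+2$.

It remains to find a packing of size $2s+2$ in $M'$. Suppose there is none, so that the maximum size is $2s$. Let $p$ be any point of $M'$, say in the summand $\beta$. Apply $(*)$ with $D_\beta+p$ in place of $D_\beta$. The resulting packing $S$ is independent in $M'$, and it does not span $p$, because $S[\beta]$ is independent over $R_\beta+p$.

Claim 4 therefore gives a cover in $M'$. Since $r_\pi\le r'$ on subsets of $P$, it is also a cover in $M_\pi$. By (C2), it has one cluster, which contradicts $r'(P)=2s+2$.

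Treating the clusters one after another converts $T$ into a solution of $I$ with the same ports and the same $\tau$-value.

*Step 3: continuity.* We have $\Phi_I\le\Phi_{I^+}$. The maximum packings of the top sets have the same size in both instances. By the proof of Claim 7, the two functions therefore agree on some interval $[h-\varepsilon,h]$.

Suppose they agree at some $\tau<h$. Apply Step 2 to a solution of $I^+$ that remains optimal slightly to the left of $\tau$. This shows that they also agree there. By continuity, they agree for all $\tau\le h$. Taking $\tau$ sufficiently negative shows that $I^+$ is $\sigma$-critical. ∎

For $\delta\ge0$, let $I(\delta)$ be obtained from $I$ by subtracting $\delta$ from the weight of every top point and adding $\delta$ to the weight of every low point of a top bag. Call $\delta$ *admissible* if no weight in $I(\delta)$ exceeds $h-\delta$. A solution of type $(a_i,b_i)$ in top bag $i$ loses
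$$\delta\sum_i(a_i-b_i)\le2\delta\sum_i\lfloor|P^i|/2\rfloor,\tag{2}$$
where the inequality holds because each $a_i-b_i$ is even.

**Claim 10.** *Let $I$ be prepared and $\sigma$-critical, and suppose that each top set is independent in $M_\pi$. If $\delta$ is admissible, then $I(\delta)$ is $(\sigma-2\delta\sum_is_i)$-critical.*

*Proof.* For $0\le\varepsilon\le\delta$, let $v(\varepsilon)$ be the maximum value of a simple solution of $I(\varepsilon)$. Suppose that $v(\varepsilon)=\sigma-2\varepsilon\sum_is_i$, as is the case for $\varepsilon=0$. By (2), $I(\varepsilon)$ is $v(\varepsilon)$-critical.

If $\varepsilon<\delta$, then $I(\varepsilon)$ is also prepared, with the same top sets. Since $|P^i|=2s_i+1$, Claims 7 and 8(b) give $a_i-b_i=2s_i$ for every optimal simple solution. The equality for $v$ therefore persists slightly to the right of $\varepsilon$. By continuity, it holds at $\delta$. ∎

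### 2.3 Testing Optimality

Let $M$ be as in Section 2.2 and given by oracles, with a known base. Consider $m$ lines with integer weights $w$. A *near-base* is a matching of $(n-1)/2$ lines. Let $\mathcal B$ be a family of near-bases whose spans have no common point, and define
$$\pi(p):=\max\{w(F)\mid F\in\mathcal B,\ p\notin\operatorname{cl}(F)\}.$$
Then $K_\beta$ is the intersection of the spans of the members of weight at least $\beta$. It is thus a flat, and we can compute a basis of it.

Call $\mathcal B$ *complete* if $w(F)\le\pi(p)$ for every near-base $F$ and every point $p\notin\operatorname{cl}(F)$.

**Claim 11.** *Completeness can be decided in polynomial time, with a number of oracle calls polynomial in $m$, $n$, and $|\mathcal B|$.*

*Proof.* Start with one bag for each line $e=\{p,q\}$, with
$$u(p)=u(q)=\tfrac12\bigl(w(e)+\pi(p)+\pi(q)\bigr).$$
A simple solution is a near-base $F$ with a port $p$, and its value is $w(F)-\pi(p)$. Thus $\mathcal B$ is complete if and only if this instance is $0$-critical.

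The *profile* of a solution lists its number of points in each bag. Store the profile $x^F$ of each $F\in\mathcal B$, and add its entries whenever bags are united. Set $\sigma:=0$ and repeat the following round.

1. For $F\in\mathcal B$ and a top point $y$, use weighted matroid intersection to find a best simple solution $T$ with profile $x^F$ and port $y$. Suppose that $T$ exists and has value $\sigma$, and let $P'$ be the top set of the bag of $y$. Unite this bag with every top bag that contains a point $c\in T$ with $P'\not\subseteq\operatorname{cl}_\pi(T-c)$. Repeat until a pass over all pairs $(F,y)$ changes nothing.
2. Add points $Z_\beta$ to close each top bag. Then delete its top points outside one basis of its top set in $M_\pi$.
3. If there is no low point, stop, and accept if and only if $(n-1)h-\pi^*\le\sigma$. Otherwise, pass to $I(\delta)$ for the largest admissible $\delta$, and subtract the right-hand side of (2) from $\sigma$.

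*An accepted family is complete.* For each port and profile, consider the best value of a simple solution minus $\sigma$. By Claim 6 and (2), this quantity never decreases. At the end, every simple solution has value at most $(n-1)h-\pi^*$. Acceptance therefore implies that no initial value was positive.

The same monotonicity shows that, at all times, every point is the port of a simple solution of value at least $\sigma$ with some profile $x^F$.

*A complete family is accepted.* Suppose that the instance is $\sigma$-critical at the start of a round, and take the cover and $I^+$ from Claim 9. We show that Step 1 unites exactly the clusters.

As long as bags have been united only within clusters, a solution $T$ of value $\sigma$ found in Step 1 is an optimal simple solution of $I^+$. Regard its port $y$ as a member of its bag, and let $P$ be the united top set of its cluster. By Claim 8(a), $Y:=T\cap P$ is a basis of $P$ in $M_\pi$. So only points $c\in Y$ can cause a union, and Step 1 stays within the cluster.

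Moreover, let $p\in P'\setminus Y$, and let $c\in Y$ lie on the circuit of $Y+p$ in $M_\pi$. Since $c\notin\operatorname{cl}_\pi(T-c)$, we have $p\notin\operatorname{cl}_\pi(T-c)$. Thus, if $(F,y)$ causes no union, then $Y\cap P'$ spans $P'$ in $M_\pi$, and
$$r_\pi(P')=x^F(\text{bag of }y)+1.\tag{3}$$

Now consider one cluster when Step 1 ends. Choose $F$ such that $x:=x^F$ is the profile of a simple solution of value $\sigma$ with its port in $P$. By Claim 8(a), the bag points of this solution in the cluster are $2s$ top points, independent in $M_\pi$, where $r_\pi(P)=2s+1$.

Call a current bag $j$ of the cluster *open* if some basis of $P$ in $M_\pi$ has $x_j+1$ points in $j$ and $x_l$ points in each other bag $l$ of the cluster. By the last assertion of Claim 8(a), such a basis gives a simple solution of value $\sigma$ with profile $x$ and port in $j$. By (3), the top set of an open bag $j$ has rank $x_j+1$.

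By Rado's theorem, a bag that is not open belongs to a set $J$ of bags whose top points have rank exactly $\sum_{l\in J}x_l$. By submodularity, the union $J_0$ of all such sets has the same property. A packing of size $2s$ has at most $x_j$ points in each bag $j\notin J_0$, so it spans the top points of $J_0$. By (C1), $J_0$ is empty. All current bags of the cluster are therefore open, and they define a cover. By (C2), there is only one.

Step 2 thus first produces $I^+$. The deletions keep it $\sigma$-critical, by Claim 6. They also keep it prepared, since the required independent sets can be moved into the retained bases by exchanges. Step 3 preserves criticality, by Claim 10.

When the procedure stops, all bags are top bags of sizes $2s_i+1$. A simple solution exists, so $n-1\le2\sum_is_i$. Since the instance is prepared, some simple solution is then a base of $M_\pi$. Its value is $(n-1)h-\pi^*$, which is at most $\sigma$. The procedure accepts.

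*Running time.* This analysis does not assume completeness. Call a round *major* if a bag becomes a top bag for the first time at its start, or if bags are united in it. There are at most $2m$ major rounds.

Every low point $z$ of a top bag was created in Step 2. The quantity $\kappa(z):=h+u(z)-\pi(z)$ is unchanged by Step 3, up to and including the moment when $z$ becomes top. A new point of $Z_\beta$ has $\kappa=2h-\beta$.

In a round that is not major, $Z_\beta$ can be nonempty only if $P[\beta]$ contains a point $z_0$ that has just become top. In that case, $\kappa(z_0)=2h-\beta$ already. Hence at most $2mn$ values of $\kappa$ occur.

Each round that is not major begins with some such point $z_0$ becoming top, so $2h=\kappa(z_0)+\pi(z_0)$. Since $h$ strictly decreases, there are at most $2mn^2$ of these rounds. Each round adds at most $mn^2$ points, and all weights are half-integers of polynomial bit length. ∎

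### 2.4 Proof of Theorem 1

Negate the weights, so that we maximize. By Frank and Tardos [4], we can replace them in polynomial time by integers of bit length polynomial in $|L|$, preserving all comparisons between the weights of subsets.

Restrict $M$ to $\operatorname{cl}(L)$. We may assume that its rank is even, since otherwise the input is infeasible. Add a coloop $p_0$, so that the rank $n$ is odd and at least $3$.

Arrange a base in a cycle, and add its $n$ consecutive pairs as *dummy lines*, each of weight $-2\sum_{e\in L}|w(e)|-1$. Consider a heaviest near-base that does not span $p_0$. If it has no dummy line, it solves Problem 2. Otherwise, the input is infeasible. It therefore suffices to construct a complete family.

Number all lines $e_1,\dots,e_m$, and replace $w(e_i)$ by $2^mw(e_i)+2^{i-1}$. This preserves strict comparisons. Moreover, a set of lines can now be read off from its weight modulo $2^m$.

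Begin with the dummy lines alone. They have exactly $n$ near-bases. The spans of these have no common point, so they form a complete family $\mathcal B$. We insert the other lines one at a time.

To insert $e$, treat its weight as an integer parameter $t$, and write $w_t$ and $\pi_t$ accordingly. The current family is complete at $t=-2\sum_i|w(e_i)|-1$. If it is also complete at $t=w(e)$, the insertion is finished. Otherwise, binary search with Claim 11 finds a value $t<w(e)$ such that the family is complete at $t$ but not at $t+1$. There are then a near-base $F'$ and a point $p\notin\operatorname{cl}(F')$ with
$$w_{t+1}(F')>\pi_{t+1}(p)\ge\pi_t(p)\ge w_t(F').\tag{4}$$
It follows that $e\in F'$ and that $w_t(F')=\pi_t(p)=w_t(F)$ for some $F\in\mathcal B$. Hence $F'-e$ can be read off from $w_t(F)-t$.

Try all $F\in\mathcal B$. A candidate near-base $F'$ satisfies (4) for some $p$ exactly when $K_\beta\not\subseteq\operatorname{cl}(F')$, where $\beta=w_{t+1}(F')$ and $K_\beta$ refers to $\pi_{t+1}$. We can test this. Add one such $F'$ to $\mathcal B$. The family remains complete at $t$, and we repeat.

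By (4), each added near-base is new. By completeness at $t$, it is also the heaviest near-base that contains $e$ and does not span its point $p$. List the near-bases added for $e$ in order of decreasing weight. The point of each one lies in the spans of all earlier ones, but not in its own span. The successive intersections of the spans thus strictly decrease, so at most $n$ near-bases are added for $e$.

The family therefore never has more than $n(m+1)$ members, and the number of tests is polynomial in $m$. ∎

### 2.5 Proof of Theorem 2

Let $U$ be a finite set and $\Lambda$ a group. The *Dowling geometry* $Q(U,\Lambda)$ has a *joint* $\langle v\rangle$ for each $v\in U$. It also has a *link* $(v,v',g)=(v',v,g^{-1})$, viewed as an edge with label $g$, for all distinct $v,v'\in U$ and all $g\in\Lambda$. A connected subgraph is *balanced* if it has no joint and all its cycles have label $1$. The rank of a set $X$ is $|U|$ minus the number of balanced components of $(U,X)$.

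We use the following standard facts [20].

- A flat $B$ consists of all joints and links on some $U_0\subseteq U$, together with a balanced complete graph on each *block* of a partition of $U\setminus U_0$.
- Contracting $B$ shrinks each block to a vertex and deletes $U_0$. A link with exactly one end in $U_0$ becomes a joint at its other end.
- A circuit of size at least two in this contraction is either a balanced cycle, or a theta graph or handcuff with no balanced cycle. A *handcuff* consists of two cycles that meet in one vertex or are joined by a path. Joints count as unbalanced loops.

**Claim 12.** *If $\Lambda$ has no element of order two, then $Q(U,\Lambda)$ is pseudomodular. Its three oracles can be implemented in polynomial time, counting each group operation as one step.*

*Proof.* Ranks and closures are found by graph search. For the intersection of two flats, take their common joints. For every pair of vertices whose joints are not both common, one of the flats has at most one link on that pair, and we test whether it lies in the other.

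We now construct $\operatorname{ps}(X,B)$ for a flat $B$. Choose a basis of $X$ in the contraction by $B$. A flat $B'\subseteq B$ satisfies $r(X\mid B')=r(X\mid B)$ exactly when all the corresponding fundamental circuits are dependent over $B'$. It suffices to find the least such flat for one circuit $C$, and then take the join over these circuits.

Call a flat $B'\subseteq B$ *good* if $C$ is dependent over $B'$. In that case $r(C\mid B')=r(C\mid B)$, so $C$ is a circuit over $B'$ and
$$\operatorname{cl}(B'\cup C)\cap B=B'.\tag{5}$$
If $|C|=1$, the least good flat is $\operatorname{cl}(C)$. Assume that $|C|\ge2$, and let $B_0$ be the part of $B$ on $U_0$.

For a good flat $B'$, the graph of $C$ over $\operatorname{cl}(B'\cup B_0)$ arises from its graph over $B$ by splitting vertices. A balanced cycle has $|C|$ vertices, and every other circuit has $|C|-1$. A proper splitting must therefore split one vertex in two and produce a balanced cycle.

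In that case, $C$ over $B$ consists of two unbalanced cycles through one vertex, with labels $g$ and $g'$ there. The splitting pairs the two ends of one cycle with those of the other. The two possible pairings give labels $g'g$ and $g'^{-1}g$. These cannot both be $1$, since $g'$ does not have order two.

Thus at most one proper splitting is possible. Among the partitions that good flats induce on the vertices of $C$ outside $U_0$, there is consequently a finest one, and it can be found by inspection. Let $B_1$ be spanned by the links of $B$ inside its classes. Every good flat contains $B_1$, and $\operatorname{cl}(B_0\cup B_1)$ is good.

If $B_1$ is good, we are done. Otherwise, $C$ has one or two links with an end in $U_0$.

- If there is one, ending at $v$, then the rest of $C$ contains a joint or an unbalanced cycle over $B_1$. Hence $B_1\cup C$ spans $\langle v\rangle$.
- If there are two, ending at $v$ and $v'$, then $C$ over $B_1$ is a path from $v$ to $v'$, or an unbalanced cycle when $v=v'$. Hence $B_1\cup C$ spans a link from $v$ to $v'$, or the joint $\langle v\rangle$.

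In each case we have found a point $q\in B_0\cap\operatorname{cl}(B_1\cup C)$. The flat $\operatorname{cl}(B_1+q)$ is good, and every good flat contains it by (5). ∎

The group $\Gamma$ may have elements of order two, so we replace it. Let $\mathsf F$ be the free group on $E$, and let $\Gamma*\langle\zeta\rangle$ be the free product of $\Gamma$ with an infinite cyclic group. Let $\Lambda$ be the subgroup of $\mathsf F\times(\Gamma*\langle\zeta\rangle)$ generated by
$$\theta:=(1,\zeta)\qquad\text{and}\qquad\hat\psi(e):=(e,\psi(e))\quad(e\in E).$$

**Claim 13.** *The group $\Lambda$ is torsion-free. For a path $P$, the label $\hat\psi(P)$ commutes with $\theta$ if and only if $\psi(P)=1$. Any polynomially long sequence of group operations in $\Lambda$, starting from the generators, can be carried out in polynomial time.*

*Proof.* An element of finite order has first coordinate $1$. Its second coordinate therefore maps to $1$ under the retraction $\Gamma*\langle\zeta\rangle\to\Gamma$ that sends $\zeta$ to $1$. Having finite order, that coordinate is also conjugate to an element of $\Gamma$, so it equals $1$. The second assertion follows from the normal form in a free product.

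Reduced words may become exponentially long, so we store them in compressed form (cf. Lohrey and Schleimer [10]). Mehlhorn, Sundar, and Uhrig [12] give a deterministic data structure for concatenating, splitting, and testing equality of sequences without destroying them. Each operation takes time polynomial in the logarithms of the length and of the number of operations.

For each coordinate of an element, store its reduced word and that of its inverse. Give equal letters the same name, using equality tests in $\Gamma$. To multiply two words, find the longest cancelling part by binary search, remove it, combine at most one pair of boundary letters, and concatenate. ∎

We now reduce Problem 1 to Problem 2. Restrict $N$ to the span of the elements $q_a$, and let $\rho$ be its rank. We may assume that $\rho\ge2k$.

In $Q(V\times\{0,1\},\Lambda)$, write $v_i$ for $(v,i)$, and contract the links $(a_0,a_1,\theta)$ for $a\in A$. Let $M$ be the direct sum of this contraction, $N$, and new coloops $\alpha_a$ $(a\in A)$ and $\gamma_1,\dots,\gamma_{\rho-2k}$. By Claims 12 and 13, $M$ is pseudomodular, and polynomially many calls to its oracles can be answered in polynomial time.

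Take the following lines, discarding any dependent pair:

- $\{(v_0,v'_0,\hat\psi(e)),\,(v_1,v'_1,\hat\psi(e))\}$, of weight $\ell(e)$, for each edge $e=vv'$;
- $\{\langle v_0\rangle,\langle v_1\rangle\}$, of weight $0$, for each $v\in V\setminus A$;
- $\{\langle a_0\rangle,\alpha_a\}$, $\{q_a,\alpha_a\}$, and all $\{q_a,\gamma_i\}$, of weight $0$, for each $a\in A$.

We seek a minimum-weight matching that spans $M$. There is none if these lines do not span $M$. Otherwise, Theorem 1 applies.

Suppose first that we have a feasible family of paths, with set of ends $A^*$. Choose the lines of its edges and the lines $\{q_a,\alpha_a\}$ for $a\in A^*$. The two copies of a path $P$, together with the contracted links at its ends, form a cycle with label
$$\theta^{-1}\hat\psi(P)^{-1}\theta\,\hat\psi(P)\ne1.$$
For each unused vertex, choose its line containing a joint. Finally, use the lines $\{q_a,\gamma_i\}$ to extend the elements indexed by $A^*$ to a base of $N$. This gives a spanning matching whose weight is the total length of the paths.

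Conversely, take a spanning matching, and let $A^*$ consist of the terminals $a$ for which $\{q_a,\alpha_a\}$ is chosen. Every new coloop is used exactly once. Hence $|A^*|=2k$, and the corresponding elements of $N$ are independent.

Let $H$ be a component of the graph on $V$ formed by the chosen edges. Suppose that $H$ has $j$ terminals, of which $j'$ lie outside $A^*$, and carries $b$ chosen lines of the second kind. The chosen joints and links on $V(H)\times\{0,1\}$, together with the contracted links, form a basis on these vertices. Therefore
$$2|V(H)|=2|E(H)|+2b+j+j'.$$
Since $H$ is connected, $j+j'\in\{0,2\}$. If $H$ meets $A^*$, then $j>j'$, so $(j,j')=(2,0)$ and $H$ is a tree. The path between its two terminals gives a cycle as above. This cycle is independent, so the path is non-zero by Claim 13.

We obtain $k$ disjoint non-zero $A$-paths with set of ends $A^*$. Since $\ell\ge0$, their total length is at most the weight of the matching. ∎

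## 3 Applications

We finish with some cases covered by the two theorems, and indicate their limits.

### 3.1 Linear Matroids on the Terminals (Including the Unconstrained Problem)

In a finite-dimensional vector space over a division ring, $\operatorname{ps}(X,Y)$ is the intersection of the two spans. All three oracles are then Gaussian elimination. Theorem 2 therefore applies, for every $\Gamma$, whenever $N$ is represented over a finite field. Over other division rings, it applies if arithmetic operations are counted as single steps.

For example, we may partition $A$ and impose an upper bound on the number of path ends in each part. Taking $N$ to be free answers the question in [19].

### 3.2 Permutation Labels (Non-returning A-paths)

In Pap's model [13], each edge carries an explicitly given permutation of a finite set $\Omega$, and each terminal $a$ carries an element $\omega_a\in\Omega$. An $A$-path from $a$ to $b$ is *non-returning* if its permutation does not send $\omega_a$ to $\omega_b$.

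Let $\mathsf F$ act on $\Omega$ through the edge permutations, and put $\Lambda:=\mathbb Z_3^\Omega\rtimes\mathsf F$. This group has no element of order two. We compute in it by storing a vector, a compressed word, and the permutation of that word.

In Section 2.5, take $\hat\psi(e):=e$, and replace $\theta$ at terminal $a$ by the unit vector of $\omega_a$. The doubled cycle of a path is then unbalanced exactly when the path is non-returning. Hence Theorem 2 also holds for non-returning $A$-paths. The unweighted problem without a matroid was solved by Pap [15].

### 3.3 Frame Matroids

By Theorem 1 and Claim 12, Problem 2 can be solved in polynomial time for arbitrary pairs of edges in the frame matroid of a $\Lambda$-labeled graph, provided that $\Lambda$ has no element of order two and its operations count as single steps. This includes all groups of odd order and all torsion-free groups.

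The hypothesis of Claim 12 cannot be dropped. If $g$ has order two, then $\{(1,2,g),(3,4,g)\}$ has rank $1$ over the flat of all identity links on $\{1,2,3,4\}$. It also has rank $1$ over each of the disjoint subflats $\{(1,3,1),(2,4,1)\}$ and $\{(1,4,1),(2,3,1)\}$, so no least such flat exists. We do not settle Problem 2 for general frame matroids over these groups.

### 3.4 Algebraic Matroids

Full algebraic matroids are pseudomodular [1], so Theorem 1 applies to them in the oracle model. We do not claim that the three oracles can be implemented efficiently from defining polynomials. Our proof also does not cover matroids that are only assumed to have the double circuit property of [3].
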